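# The Cost of Structural Risk Minimization for Multi-class SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural risk minimization requires finding the lowest margin risk achievable under a capacity constraint. Tuning the soft margin parameter of a multi-class SVM does not solve this problem, and exact solutions are expensive. We determine how their cost depends on the sample size. Let $K$ be the squared radius-to-margin ratio. From $m$ examples, with $m$ at least polynomial in $K$, one linear program of size $\mathrm{poly}(m)\exp(\tilde O(K/\ln m))$ per category yields a classifier that matches the best margin risk of all M-SVMs of capacity $K$. This holds for every distribution and every bounded kernel, and the exponent does not depend on the number of categories. The hyperparameters are given in closed form. For statistical query algorithms, we prove that this trade-off is optimal up to logarithmic factors in the exponent.

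**Keywords:** Multi-class SVMs, structural risk minimization, agnostic learning, time-sample trade-offs.

## 1 Introduction

The structural risk minimization (SRM) principle selects a classifier by balancing its empirical margin risk against its capacity. For multi-class SVMs (M-SVMs), [Guermeur *et al.*, 2005] proposed to implement it by minimizing a guaranteed risk over the soft margin parameter $C$. Margin bounds have since become much sharper, and are now tight for dichotomies [Larsen and Schalburg, 2025]. A computational obstacle remains: a search over $C$ only visits minimizers of a convex loss. If $K$ denotes the squared radius-to-margin ratio, convex loss minimization can miss the best margin risk by a factor of order $\sqrt K$ [Ben-David *et al.*, 2012]. With polynomially many examples, changing the kernel saves at most a polylogarithmic factor [Daniely *et al.*, 2014]. What does it cost to lose no factor at all?

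For two categories, two answers are known.

- With polynomially many examples, time $\exp(\tilde O(K))$ suffices [Ben-David and Simon, 2000]. Under the exponential time hypothesis, this is essentially optimal if the output must be a hyperplane [Diakonikolas *et al.*, 2019].
- With an unrestricted output, time $\exp(\tilde O(\sqrt K))$ suffices, but the method uses $\exp(\tilde O(\sqrt K))$ examples [Shalev-Shwartz *et al.*, 2011].

This contrast is one of the examples motivating the study of time as a function of sample size in [Shalev-Shwartz *et al.*, 2012]. To our knowledge, the curve between these two points was unknown, and the second point had not been reached with an exponent free of the number $Q$ of categories. Faster methods accept a multiplicative loss [Birnbaum and Shalev-Shwartz, 2012] or restrict the distribution [Diakonikolas *et al.*, 2026].

We obtain the whole curve, for every $Q$. Between the two points above, and up to factors polylogarithmic in $K$ and the inverse accuracy, it reads

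$$\ln(\text{time})\cdot\ln(\text{sample size})\approx K. \tag{1}$$

Time is counted here up to a polynomial factor in $Q$. The upper bound (Theorem 3) is achieved by an $\ell_1$-penalized machine on random features. Its proof rests on a representation of the $Q$-category decision rule whose size is independent of $Q$. The lower bound (Theorem 4) is unconditional in the statistical query model, where the inverse tolerance plays the role of the sample size.

Section 2 gives the guaranteed risk that serves as our objective function. Section 3 bounds the number of features needed to simulate any M-SVM. Section 4 derives the algorithm and its hyperparameters, and Section 5 proves optimality.

## 2 Bound on the risk of $\ell_1$-penalized machines

Let $\mu$ be a probability measure on $\mathcal X\times\{1,\dots,Q\}$, with $Q\ge2$, and let $s_m=((x_i,y_i))_{i\le m}$ be drawn independently from $\mu$. The risk $R$ of a possibly randomized classifier is its probability of error. A kernel $\kappa$ is given, with a measurable feature map $\Phi$ into a separable Hilbert space $E$, and $\|\Phi(x)\|\le\Lambda$ for all $x$. An M-SVM computes

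$$h_k(x)=\langle w_k,\Phi(x)\rangle+b_k,\qquad 1\le k\le Q.$$

We write $\|\mathbf w\|^2=\sum_k\|w_k\|^2$. The biases are unconstrained.

**Definition 1 (Optimal margin risk).** Let $\Delta h_k=\frac12(h_k-\max_{l\ne k}h_l)$. For a probability measure $\nu$ and $\gamma>0$, set

$$R_{\gamma,\nu}(h)=\nu\{(x,y):\Delta h_y(x)<\gamma\}.$$

The *capacity* of $(h,\gamma)$ is $\Lambda^2\|\mathbf w\|^2/\gamma^2$. We denote by $R_K^*(\nu)$ the infimum of $R_{\gamma,\nu}(h)$ over the pairs of capacity at most $K$. For the empirical measure, we write $R_K^*(s_m)$.

Our goal is a classifier whose risk is close to $R_K^*(s_m)$. We look for it in the following family.

**Definition 2 (Machine on $N$ features).** Given $\varphi_1,\dots,\varphi_N:\mathcal X\to[-1,1]$ and $\alpha\in\mathbb R^{N\times Q}$, let $f_\alpha$ have components $f_{\alpha,k}=\sum_j\alpha_{jk}\varphi_j$, and let $\|\alpha\|_1=\sum_{j,k}|\alpha_{jk}|$. For $f\in\mathbb R^Q$, write $f_k^+=\max(f_k,0)$ and

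$$S(f)=\sum_kf_k^+,\qquad \ell(f,y)=\max(1,S(f))-f_y.$$

When $f_\alpha(x)=f$, the machine returns category $k$ with probability $f_k^+/\max(1,S(f))$. With the remaining probability, it returns a dummy category, which counts as an error. We write $L_\nu(\alpha)=\int\ell(f_\alpha(x),y)\,d\nu$.

An $\ell_1$ penalty was used for M-SVMs in [Wang and Shen, 2007]. The randomized decision plays the role of the random threshold in [Kalai *et al.*, 2008].

**Proposition 1.** *The loss $\ell(\cdot,y)$ is convex and $1$-Lipschitz for the $\ell_1$ norm. It is at least the probability of not returning $y$, and at most $1+\|f\|_1$.*

*Proof.* The loss is the maximum of $1-f_y$ and $(-f_y)^++\sum_{k\ne y}f_k^+$. This gives convexity, the Lipschitz property and the upper bound. If $S(f)\le1$, the probability of error is $1-f_y^+\le1-f_y$. Otherwise, it is $(S(f)-f_y^+)/S(f)\le S(f)-f_y$. ∎

**Theorem 1.** *Let the features be independent of $s_m$. With probability at least $1-1/m$, every $\alpha$ satisfies*

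$$R(f_\alpha)\le L_{s_m}(\alpha)+8(1+\|\alpha\|_1)\sqrt{\frac{\ln(2Nm^2)}m}. \tag{2}$$

*Proof.* We use three standard facts on Rademacher complexities [Mohri *et al.*, 2018].

- Composition with a $1$-Lipschitz real function does not increase the complexity.
- A set of $n$ functions bounded by $1$, and its convex hull, have complexity at most $\sqrt{2\ln(n)/m}$.
- For a class with values in $[0,c]$ and complexity $\mathfrak R$, with probability at least $1-\delta$, no mean exceeds its empirical mean by more than $2\mathfrak R+c\sqrt{\ln(1/\delta)/(2m)}$.

Fix an integer $1\le B\le m$ and suppose $\|\alpha\|_1\le B$. The function $f_{\alpha,y}(x)$ lies in $B$ times the convex hull of the functions $\pm\varphi_j(x)\mathbb 1_{\{y=k\}}$. At most $m$ categories occur in the sample, so this class has complexity at most $B\sqrt{2\ln(2Nm)/m}$.

The function $S(f_\alpha)$ lies in $B$ times the convex hull of the functions $g^+$, where $g\in\mathrm{conv}\{\pm\varphi_j\}$. Two applications of the first fact bound the complexity of the class of functions $\max(1,S(f_\alpha))$ by $B\sqrt{2\ln(2N)/m}$.

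Apply the third fact with $c=2B$ and $\delta=m^{-2}$. It gives $L_\mu-L_{s_m}\le5\sqrt2\,B\sqrt{\ln(2Nm^2)/m}$. Take a union bound over $B$, choose $B=\max(1,\lceil\|\alpha\|_1\rceil)$, and use Proposition 1. If $\|\alpha\|_1>m$, then (2) is trivial. ∎

The sample size must thus be polynomial in $\|\alpha\|_1$ but only logarithmic in $N$, whereas training time is polynomial in $N$. We now show how to trade one of these quantities for the other.

## 3 Bound on the number of features simulating an M-SVM

After rescaling, we assume $\Lambda=1$. Map the patterns to the unit sphere of $H=E\oplus\mathbb R^2$ by

$$z(x)=2^{-1/2}\left(\Phi(x),\sqrt{1-\|\Phi(x)\|^2},1\right).$$

Every affine function can then be written as

$$\langle w,\Phi(x)\rangle+b=\langle u,z(x)\rangle,\qquad\|u\|^2=2(\|w\|^2+b^2). \tag{3}$$

Let $\Psi$ be the standard normal distribution function. An *isonormal process* is a centered Gaussian process $G$ on $H$ with covariance $\langle\cdot,\cdot\rangle$. We use the jointly measurable version $G(u)=\sum_ig_i\langle e_i,u\rangle$, where $(e_i)$ is an orthonormal basis and the $g_i$ are independent standard normal variables.

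**Definition 3 (Random feature).** Draw independently isonormal processes $G_0,G_1,\dots$, a phase $\theta$ uniform on $\{0,\pi/2\}$, and an integer $J\ge0$ with $\mathbb P(J=j)=2^{-j-1}$. The *random feature of scale $\sigma$* is

$$\varphi(x)=\cos\big(\sigma G_0(z(x))+\theta\big)\prod_{l=1}^J\mathbb 1_{\{G_l(z(x))\ge0\}}.$$

This is a random Fourier feature [Rahimi and Recht, 2007] restricted to a random cone. Its weighted averages include the following functions.

**Definition 4 (Atoms and mixtures).** An *atom* is a function on the unit sphere of the form

$$A(z)=\cos(\langle v,z\rangle+\theta_0)\prod_{l=1}^j\Psi(\langle u_l,z\rangle),\qquad\theta_0\in\{0,\pi/2\},\quad j\ge0.$$

Its *frequency* is $\|v\|$ and its *width* is $\sum_l\max(1,\|u_l\|^2)$. A *mixture* is a finite sum $\sum_ic_iA_i$ of atoms. Its *mass* is $\sum_i|c_i|$. Its frequency and width are the largest ones among its atoms.

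A mixture is bounded in absolute value by its mass. By the product formula for cosines, a product of mixtures is a mixture. In such a product, the bounds on masses multiply, and those on frequencies and widths add.

**Proposition 2.** *Let $g$ be a mixture of mass at most $B$, frequency at most $V$ and width at most $D$. There is a random variable $W$, defined on the probability space of $\varphi$, such that*

$$\mathbb E[W\varphi(x)]=g(z(x))\quad\text{for all }x,$$

$$\mathbb E|W|\le Be^{\sigma^2/2},\qquad(\mathbb EW^2)^{1/2}\le2Be^{\sigma^2/2}\exp\left(\frac{V^2}{2\sigma^2}+D\right).$$

*Proof.* By linearity and the triangle inequality, it suffices to treat one atom. Set

$$W=e^{\sigma^2/2}\,2^{j+2}\,\mathbb 1_{\{J=j,\ \theta=\theta_0\}}\;e^{G_0(v)/\sigma-\|v\|^2/(2\sigma^2)}\prod_{l=1}^je^{G_l(u_l)-\|u_l\|^2/2}.$$

Under the density $e^{G(u)-\|u\|^2/2}$, the variable $G(z)$ is normal with mean $\langle u,z\rangle$ and variance $1$. The $l$th indicator therefore has mean $\Psi(\langle u_l,z\rangle)$, and the cosine has mean $e^{-\sigma^2/2}\cos(\langle v,z\rangle+\theta_0)$. This proves the identity. Moreover, $\mathbb EW=e^{\sigma^2/2}$ and

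$$\mathbb EW^2=2^{j+2}\exp\Big(\sigma^2+\|v\|^2/\sigma^2+\sum_l\|u_l\|^2\Big).$$

The last bound follows since $2^j\le e^D$. ∎

The Gaussian shift is the device behind PAC-Bayesian margin bounds [Langford and Shawe-Taylor, 2002]. Here it explains (1). A frequency $V$ costs a factor $e^{\sigma^2/2}$ in $\ell_1$ norm and a factor $e^{V^2/\sigma^2}$ in the number of features. The product of the logarithms does not depend on $\sigma$.

It remains to represent a $Q$-category decision rule by mixtures of frequency about $\sqrt K$, with small mass and small width. We first remove the dependence on $Q$ and on the biases.

**Proposition 3.** *Let $K,\lambda\ge1$, and let $(h,\gamma)$ have capacity at most $K$. There are functions $p_1,\dots,p_Q\ge0$ on $\mathcal X$, with $\sum_kp_k\le1$, such that:*

1. *$p_k(x)\ge1-2Ke^{-\lambda}$ whenever $\Delta h_k(x)\ge\gamma$;*
2. *each $p_k$ is a sum, with signs $\pm1$, of products $\prod_l\Psi(\langle u_l,z(x)\rangle)$ of width at most $1280\lambda K$;*
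3. *there are at most $36K$ such products over all the categories.*

*Proof.* Rescale $h$ so that $\gamma=1$ and $\|\mathbf w\|^2\le K$. Let $I$ be the set of categories $k$ such that $\Delta h_k(x)\ge1$ for some $x$. Set $p_k=0$ outside $I$, and assume that $I$ is not empty.

For distinct $k,l\in I$, the function $h_k-h_l$ takes a value at least $2$ and a value at most $-2$. Hence

$$|b_k-b_l|+2\le\|w_k-w_l\|.$$

Let $k_0$ minimize $\|w_k\|$ over $I$. Put $\bar h_k=h_k-h_{k_0}$, $\rho_{k_0}=2$, and $\rho_k=\|w_k-w_{k_0}\|\le2\|w_k\|$ for the other $k\in I$. For all $k\in I$,

$$\rho_k\ge2,\qquad|b_k-b_{k_0}|\le\rho_k,\qquad|\bar h_k|\le2\rho_k-2.$$

Also $\sum_{k\in I}\rho_k^2\le4K+4\le8K$, so that $|I|\le2K$.

Let $a=\sqrt{8\lambda}$ and $r_k=\lfloor2\rho_k\rfloor$, and let the $\xi_k$ be independent standard normal variables. Let $n_k$ be the integer $\lceil\bar h_k(x)+\xi_k/a\rceil$ clipped to $[-r_k,r_k]$. Define

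$$p_k(x)=\mathbb P\big(n_k>n_l\text{ for all }l\in I\setminus\{k\}\big).$$

These events are disjoint, so $\sum_kp_k\le1$. With probability at least $1-|I|e^{-\lambda}$, all the $|\xi_l|$ are smaller than $a/2$. In that case no clipping occurs, and a lead of $2$ survives the noise and the rounding. This proves the first claim.

For an integer $t$, let $F_l(t)=\mathbb P(n_l\le t)$. It equals $0$ if $t<-r_l$, equals $1$ if $t\ge r_l$, and equals $\Psi(a(t-\bar h_l(x)))$ otherwise. In the last case, (3) writes it as $\Psi(\langle u,z(x)\rangle)$ with

$$\max(1,\|u\|^2)\le2a^2(\rho_l^2+9\rho_l^2)=160\lambda\rho_l^2.$$

By independence,

$$p_k=\sum_{t=-r_k}^{r_k}\big(F_k(t)-F_k(t-1)\big)\prod_{l\in I\setminus\{k\}}F_l(t-1).$$

After expanding the difference, each nonzero product has at most one factor per category, hence width at most $1280\lambda K$. The number of products is at most $\sum_k2(2r_k+1)\le\frac92\sum_k\rho_k^2\le36K$. ∎

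These products are atoms, but their width would require $\exp(\tilde O(K))$ features. Expanding every factor in cosines removes the width, but can make the mass exponential in the number of factors. We shall keep a small random subset of the factors intact, and expand only a few of the others at a time. Two elementary approximations are needed.

**Lemma 1.** *Let $\lambda\ge8$. There is a finite sum $c(t)=c_0+\sum_ic_i\sin(\omega_it)$, with $0<\omega_i\le\sqrt{2\lambda}$ and $|c_0|+\sum_i|c_i|\le\lambda$, such that $|c(t)-(1-\Psi(t))|\le e^{-\lambda}$ for $|t|\le e^\lambda$.*

*Proof.* Start from

$$1-\Psi(t)=\frac12-\frac1\pi\int_0^\infty e^{-\omega^2/2}\,\frac{\sin(\omega t)}\omega\,d\omega.$$

Restricting the integral to $[e^{-2\lambda},\sqrt{2\lambda}]$ changes this value by at most $e^{-\lambda}/\pi+e^{-\lambda}/(2\pi\lambda)<e^{-\lambda}/2$. The total weight is then at most $\frac12+(2\lambda+\ln\sqrt{2\lambda})/\pi<\lambda$. A sufficiently fine Riemann sum has the required properties. ∎

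**Lemma 2.** *Let $r,\lambda$ be positive integers and $b=r\lambda$. There is a polynomial $q$ of degree $b$ with $q(0)=1$ and*

$$|q(t)|\le2e^{-\lambda}\quad(1\le t\le r^2),\qquad|q(t)|\le2e^{-\lambda}e^{2\lambda t/r}\quad(t\ge r^2).$$

*Proof.* Let $T_b$ be the Chebyshev polynomial, and take

$$q(t)=T_b\big(1+2(1-t)/r^2\big)\big/T_b(1+2/r^2).$$

The denominator is at least $\frac12(1+2/r)^{r\lambda}\ge\frac12e^\lambda$. The numerator is bounded in absolute value by $1$ on $[1,r^2]$. For $t\ge r^2$, it is bounded by $(4t/r^2)^b\le e^{2bt/r^2}$. ∎

Approximating conjunctions by Chebyshev polynomials goes back to [Nisan and Szegedy, 1994]. The square-root rule below for inputs of unequal costs has a counterpart in quantum search [Ambainis, 2010]. Treating inputs with many violated literals separately, to lower the degree, is an idea used for disjunctions in [Diakonikolas *et al.*, 2025]. In our setting the literals are unknown halfspaces, so such inputs cannot be recognized directly. The random subset damps them instead.

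**Proposition 4.** *Let $\lambda\ge8$ and $M\ge1$ be integers, and let $K'\ge1$ satisfy $3\lambda K'\le e^\lambda$. Let $F(z)=\prod_l\Psi(\langle u_l,z\rangle)$ have width at most $K'$. There is a mixture $g$ with $|F-g|\le14K'e^{-\lambda}$ on the unit sphere, and*

$$\text{mass}\le e^{2M\lambda^4},\qquad\text{frequency}^2\le32\lambda^4K',\qquad\text{width}\le4\lambda K'/M.$$

*Proof.* Put $\eta=e^{-\lambda}$. Place $u_l$ in group $j$ if $\max(1,\|u_l\|^2)\in[4^j,4^{j+1})$. At most $1+\log_4K'\le\lambda$ groups are nonempty, and their sizes satisfy $\sum_jn_j4^j\le K'$. We first treat one nonempty group, indexed by $[n]=\{1,\dots,n\}$.

*Step 1: a damped polynomial.* Let $r=\min(\lceil\sqrt n\rceil,2M\lambda)$, and take $b$ and $q$ from Lemma 2. Set $\beta=0$ if $n\le r^2$. Otherwise $r=2M\lambda$, and we set $\beta=1/M=2\lambda/r$. In both cases, Lemma 2 gives

$$|q(t)|(1-\beta)^t\le2\eta\qquad(1\le t\le n). \tag{4}$$

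*Step 2: approximation.* With $c$ from Lemma 1, define

$$a_l=\Psi(\langle u_l,z\rangle),\qquad\tilde c_l=c(\langle u_l,z\rangle),\qquad\tilde a_l=\beta a_l+(1-\beta)(1-\tilde c_l).$$

Then $|\tilde c_l-(1-a_l)|\le\eta$ and $|\tilde a_l-a_l|\le\eta$. Consider

$$P=\sum_{Y\subseteq[n]}q(|Y|)(1-\beta)^{|Y|}\prod_{l\in Y}\tilde c_l\prod_{l\notin Y}\tilde a_l.$$

Note that $n\eta\le1/24$. The term $Y=\emptyset$ differs from $\prod_la_l$ by at most $(1+\eta)^n-1\le2n\eta$. By (4), the other terms contribute at most

$$2\eta\prod_l(|\tilde c_l|+|\tilde a_l|)\le2\eta(1+2\eta)^n\le4\eta.$$

*Step 3: expansion.* Let $Z\subseteq[n]$ contain each index independently with probability $\beta$. Expanding each $\tilde a_l$ into its two summands gives

$$P=\mathbb E_Z\Big[\prod_{l\in Z}a_l\sum_{Y\subseteq Z^c}q(|Y|)\prod_{l\in Y}\tilde c_l\prod_{l\in Z^c\setminus Y}(1-\tilde c_l)\Big].$$

Let $d_i$ be the $i$th forward difference of $q$ at $0$, which vanishes for $i>b$. Newton's formula reads $q(|Y|)=\sum_{U\subseteq Y}d_{|U|}$. Substituting it and summing over $Y\supseteq U$ yields

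$$P=\mathbb E_Z\Big[\prod_{l\in Z}a_l\sum_{U\subseteq Z^c,\ |U|\le b}d_{|U|}\prod_{l\in U}\tilde c_l\Big]. \tag{5}$$

In both cases of Step 1, $\min(b,n)\le r^2$. Thus $|q|\le1$ at the integers $0,\dots,\min(b,n)$, and $|d_i|\le2^i$ for every index that occurs in (5). Each $\tilde c_l$ is a mixture of mass at most $\lambda$. The bracket in (5) therefore has mass at most

$$\sum_{i\le b}(2n\lambda)^i\le(3n\lambda)^b\le e^{\lambda b}.$$

*Step 4: truncation.* Discard from (5) the sets with $|Z|>\lambda n/M$. If $\beta=0$, nothing changes. Otherwise $n/M>r^2/M=2b$, and Chernoff's bound gives

$$\mathbb P(|Z|>\lambda n/M)\le(e/\lambda)^{\lambda n/M}\le e^{-2\lambda b}.$$

The discarded part is then at most $e^{-\lambda b}\le\eta$ in absolute value.

For group $j$, we have obtained a mixture within $7n_j\eta$ of its product. Since $b\le2M\lambda^2$ and $b\le2\lambda\sqrt{n_j}$, this mixture has

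- mass at most $e^{2M\lambda^3}$;
- frequency at most $b\sqrt{2\lambda}\,2^{j+1}\le4\lambda\sqrt{2\lambda}\sqrt{n_j4^j}$;
- width at most $4\lambda n_j4^j/M$.

*Step 5: combining the groups.* Let $g$ be the product of these mixtures. The bounds on its mass and width are immediate. The bound on its frequency follows from $\sum_j\sqrt{n_j4^j}\le\sqrt{\lambda K'}$. Finally, the exact products lie in $[0,1]$, so

$$|F-g|\le\prod_j(1+7n_j\eta)-1\le e^{7K'\eta}-1\le14K'\eta.\qquad∎$$

For $K\ge1$ and $0<\epsilon\le1$, we use from now on the notation

$$\lambda=\lceil20+3\ln(K/\epsilon)\rceil,\qquad T(m)=\frac{2^{19}\lambda^6K}{\ln m}. \tag{6}$$

Propositions 2 to 4 combine with Maurey's sampling argument, as used in [Barron, 1993], to give the main result of this section.

**Theorem 2.** *Let $m\ge e^{8\lambda}$ be a real number. Draw $N\ge m^3e^{T(m)}$ independent random features of scale $\sigma=\frac12\sqrt{\ln m}$. For every fixed probability measure $\nu$ and pair $(h,\gamma)$ of capacity at most $K$, with probability at least $1-1/m$ there is an $\alpha$ such that*

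$$L_\nu(\alpha)\le R_{\gamma,\nu}(h)+\epsilon,\qquad\|\alpha\|_1\le m^{1/4}+1.$$

*Proof.* Let $K'=1280\lambda K$. From $e^\lambda\ge e^{20}(K/\epsilon)^3$ and $\lambda\le21K/\epsilon$, we get

$$36K\le3\lambda K'\le e^\lambda,\qquad(2K+504KK')e^{-\lambda}\le\epsilon/2. \tag{7}$$

Take $p=(p_k)$ from Proposition 3. Since $\ell(p,y)=1-p_y$, its mean loss under $\nu$ is at most $R_{\gamma,\nu}(h)+2Ke^{-\lambda}$.

Let $M=\lfloor\ln m/(24\lambda^4)\rfloor$. We replace the $p_k$ by mixtures $g_k$, and denote by $V$ and $D$ their largest frequency and width.

- If $M=0$, keep $g_k=p_k$. The total mass is at most $36K\le m^{1/8}$. Moreover, $V=0$ and $2D\le2K'\le48\lambda^4K'/\ln m$.
- If $M\ge1$, apply Proposition 4 to each product. The total mass is at most $36Ke^{2M\lambda^4}\le e^{3M\lambda^4}\le m^{1/8}$. Since $M\ge\ln m/(48\lambda^4)$, we have $V^2/\sigma^2+2D\le(128\lambda^4+384\lambda^5)K'/\ln m$.

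In both cases,

$$V^2/\sigma^2+2D\le400\lambda^5K'/\ln m\le T(m),\qquad\sum_k|g_k-p_k|\le504KK'e^{-\lambda}.$$

By (7) and Proposition 1, the mean loss of $g=(g_k)$ is at most $R_{\gamma,\nu}(h)+\epsilon/2$.

Let $W_k$ be the weight that Proposition 2 associates with $g_k$. As $e^{\sigma^2/2}=m^{1/8}$,

$$\sum_k\mathbb E|W_k|\le m^{1/4},\qquad\sum_k(\mathbb EW_k^2)^{1/2}\le2m^{1/4}e^{T(m)/2}.$$

Set $\alpha_{jk}=W_k^{(j)}/N$, where $W_k^{(j)}$ is the copy of $W_k$ attached to the $j$th feature. Then $f_{\alpha,k}(x)$ and $\sum_j|\alpha_{jk}|$ are averages of $N$ independent variables of variance at most $\mathbb EW_k^2$. Consequently, each of the two variables

$$\int\|f_\alpha(x)-g(z(x))\|_1\,d\nu,\qquad\big|\,\|\alpha\|_1-\mathbb E\|\alpha\|_1\big|$$

has expectation at most $2m^{1/4}e^{T(m)/2}/\sqrt N\le2m^{-5/4}$. By Markov's inequality, their sum is at most $4m^{-1/4}\le\epsilon/2$ with probability at least $1-1/m$. The Lipschitz property of $\ell$ completes the proof. ∎

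## 4 Tuning the hyperparameters

The guaranteed risk (2) is convex in $\alpha$, so it can be minimized directly. Up to an increasing affine transformation, it is the objective function of the following linear program, with $C$ as specified in the algorithm below.

**Problem 1 (Primal).**

$$\min_{\alpha,\xi,\zeta}\Big\{\|\alpha\|_1+C\sum_{i=1}^m\xi_i\Big\}$$

$$\text{s.t.}\begin{cases}\xi_i\ge1-f_{\alpha,y_i}(x_i),&(1\le i\le m)\\ \xi_i\ge\sum_k\zeta_{ik}-f_{\alpha,y_i}(x_i),&(1\le i\le m)\\ \zeta_{ik}\ge f_{\alpha,k}(x_i),\quad\zeta_{ik}\ge0,&(1\le i\le m),\ (1\le k\le Q).\end{cases}$$

Besides the sample and the normalized kernel, the algorithm only receives a computational budget $N$.

```
/* Hyperparameters */
  σ := sqrt(ln m) / 2;
  C := 1 / (8 sqrt(m ln(2 N m²)));
/* Features */
  For j := 1 to N do
        draw_feature(σ) ⟶ φ_j;
  done
/* Training */
  solve_Problem_1(C, s_m, φ_1, ..., φ_N) ⟶ α*;
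```

It uses no validation set, and it needs to know neither $K$, $\gamma$ nor $\epsilon$.

**Theorem 3.** *Let $K\ge1$ and $0<\epsilon\le1$, with $\lambda$ and $T(m)$ given by (6). Suppose that $m\ge e^{8\lambda}$ and $N\ge m^3e^{T(m)}$. For every $Q$, every bounded kernel and every $\mu$, with probability at least $1-2/m$ over the sample and the features,*

$$R(f_{\alpha^*})\le R_K^*(s_m)+\epsilon+16\,m^{-1/4}\sqrt{\ln(2Nm^2)}. \tag{8}$$

*For $N=\lceil m^3e^{T(m)}\rceil$, the right-hand side is at most $R_K^*(s_m)+2\epsilon$.*

*Proof.* Condition on the sample. The empirical margin risk takes finitely many values, so some pair $(h,\gamma)$ attains $R_K^*(s_m)$. Apply Theorem 2 to this pair and the empirical measure. With probability at least $1-1/m$, some $\alpha$ makes the right-hand side of (2) at most that of (8). Since $\alpha^*$ minimizes the former, Theorem 1 gives (8).

For the stated value of $N$, we have $\ln(2Nm^2)\le T(m)+6\ln m$ and $T(m)\le2^{16}\lambda^5K$. Therefore

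$$256\,\epsilon^{-2}\ln(2Nm^2)\le e^\lambda(\lambda^5+\ln m)\le m^{1/4}+m^{1/8}\ln m\le\sqrt m.$$

The last term of (8) is thus at most $\epsilon$. ∎

The condition $m\ge e^{8\lambda}$ is polynomial in $K/\epsilon$. By Hoeffding's inequality, $R_K^*(s_m)$ can be replaced by $R_K^*(\mu)$ at the price of a further $\epsilon$ in risk and $1/m$ in probability.

We count time in arithmetic operations, elementary function and kernel evaluations, and Gaussian draws. Problem 1 only needs to be solved approximately: an error in the minimum of (2) is simply added to (8).

If $E$ has finite dimension, each isonormal process is a Gaussian vector. For a general kernel, its values on the sample are drawn from the Gram matrix of the $z(x_i)$. Its value at a test pattern is drawn from the conditional Gaussian law. This reproduces the joint law of the ideal features, so the expected risk is unchanged.

Random decisions can also be avoided. Draw independent standard exponential variables $E_k$ once, and return $\arg\max_kf_{\alpha^*,k}(x)/E_k$. When some output is positive, this selects $k$ with probability $f_k^+/S(f)$, so the expected risk does not increase.

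**Corollary 1.** *For every $m\ge e^{8\lambda}$, an expected risk of at most $R_K^*(\mu)+3\epsilon$ can be reached from $m$ examples in expected time*

$$\mathrm{poly}(m,Q)\,\exp\big(O(\lambda^6K/\ln m)\big).$$

*In particular, it can be reached in time $\mathrm{poly}(Q)\exp(O(\lambda^3\sqrt K))$.*

*Proof.* Take expectations in Theorem 3, using $\mathbb ER_K^*(s_m)\le R_K^*(\mu)$ and $2/m\le\epsilon$. Drawing the features and solving Problem 1 take time polynomial in $N$, $m$ and $Q$. For the last claim, choose $m=\lceil\exp(\lambda^3\sqrt K)\rceil$. ∎

## 5 Optimality of the trade-off

**Definition 5 (Statistical queries [Kearns, 1998]).** An algorithm with *tolerance* $\tau$ accesses $\mu$ by submitting functions $\psi(x,y)$ with values in $[-1,1]$. Each answer is an arbitrary number within $\tau$ of $\mathbb E_\mu\psi$. The queries may be adaptive, and the output may be any classifier.

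Answering such a query from data takes about $\tau^{-2}$ examples. Thus $\ln(1/\tau)$ corresponds to $\ln m$, and the number of queries to time.

Our lower bound uses sparse parities. Their correlation with halfspaces is exploited in [Kalai *et al.*, 2008] and [Daniely, 2016]. The moment argument follows [Feldman *et al.*, 2015], and a related trade-off for refuting random parity constraints appears in [Raghavendra *et al.*, 2017]. We let the sparsity grow with $\ln(1/\tau)$.

**Lemma 3 (Theorem 9.21 in [O'Donnell, 2014]).** *If $P$ is a polynomial of degree at most $r$ on $\{-1,1\}^d$ and $p\ge2$, then $\|P\|_p\le(p-1)^{r/2}\|P\|_2$ for the uniform measure.*

**Proposition 5.** *Let $r\ge3$ be odd, $\tau\le1/(6\sqrt r)$, $d\tau^{2/r}\ge2er$ and $K\ge2dr$. Consider the linear kernel on the unit ball of $\mathbb R^d$, with any $Q\ge2$. Suppose that an algorithm makes at most $n$ queries of tolerance $\tau$ and, for every $\mu$, has risk less than $R_K^*(\mu)+1/(12\sqrt r)$ with probability at least $1/2$. Then*

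$$n+1\ge\tfrac12\exp\big(d\tau^{2/r}/(2e)\big).$$

*Proof.* Let $x$ be uniform among the vectors of $\{-1,0,1\}^d$ with exactly $r$ nonzero entries. The pattern presented to the algorithm is $x/\sqrt r$. Code the first two categories by $y=\pm1$. For $a\in\{-1,1\}^d$, define $\mu_a$ by

$$\mathbb E[y\mid x]=\tfrac12\chi_a(x),\qquad\chi_a(x)=\prod_{i:\,x_i\ne0}a_ix_i.$$

Let $\mu_0$ have the same patterns, with independent uniform labels in $\{-1,1\}$.

The correlation between the majority and the parity of $r$ uniform signs has absolute value

$$2^{-(r-1)}\binom{r-1}{(r-1)/2}\ge\frac1{\sqrt{2r}}.$$

Indeed, after averaging over the last sign, only ties among the others contribute. Take $h_1=-h_2=\pm\langle a,x\rangle$ with the favorable sign, and $h_l=-r$ for $l\ge3$. The pair $(h,1)$ has capacity $2dr$. Since $\langle a,x\rangle$ is an odd integer, every correct decision has margin at least $1$. Hence

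$$R_K^*(\mu_a)\le\frac12-\frac1{4\sqrt{2r}}\le\frac12-\frac1{6\sqrt r}. \tag{9}$$

For a query $\psi$, let $\bar\psi(x)=\frac12(\psi(x,1)-\psi(x,-1))$. Then $\mathbb E_{\mu_a}\psi-\mathbb E_{\mu_0}\psi=\frac12P_\psi(a)$, where

$$P_\psi(a)=\mathbb E[\chi_a\bar\psi]=\binom dr^{-1}\sum_{|U|=r}c_U\prod_{i\in U}a_i,\qquad|c_U|\le1.$$

Thus $\|P_\psi\|_2^2\le\binom dr^{-1}\le(r/d)^r$. With $p=d\tau^{2/r}/(er)\ge2$, Lemma 3 gives $\|P_\psi\|_p\le\tau e^{-r/2}$. For uniform $a$, Markov's inequality yields

$$\mathbb P(|P_\psi(a)|>\tau)\le e^{-pr/2}=\exp\big(-d\tau^{2/r}/(2e)\big). \tag{10}$$

Fix the algorithm's random choices, and run it with the exact answers for $\mu_0$. This produces at most $n$ queries and a classifier. Regard that classifier's error probability at $(x,y)$ as one more query. Its mean under $\mu_0$ is at least $1/2$.

For $\mu_a$, use the oracle that returns the answer for $\mu_0$ whenever it is admissible. If $|P_\psi(a)|\le\tau$ for all these queries, the run is unchanged and the risk is at least $1/2-\tau/2$. By (9), the algorithm then fails. By (10), its probability of success, averaged over $a$, is at most $(n+1)\exp(-d\tau^{2/r}/(2e))$. ∎

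**Theorem 4.** *Consider statistical query algorithms with tolerance $e^{-t}$.*

1. *Let $3\le t\le\sqrt K/24$. An algorithm that reaches risk $R_K^*(\mu)+1/(21\sqrt t)$ with probability at least $1/2$, for the linear kernel and every distribution on a Euclidean unit ball, needs at least*
$$\tfrac12\exp\big(K/(180\,t)\big)-1$$
*queries in the worst case.*
2. *Let $t\ge8\lambda$. For every bounded kernel and every $\mu$, risk $R_K^*(\mu)+3\epsilon$ can be reached with probability at least $1-e^{-t}$ using*
$$Q\ln(2Q)\exp\big(O(t+\lambda^6K/t)\big)$$
*queries.*

*Proof.* For the first claim, let $r$ be the least odd integer with $r\ge2t$, and let $d=\lfloor K/(2r)\rfloor$. With $\tau=e^{-t}$, we have

$$r\le3t,\qquad d\ge\frac K{12t}\ge48t,\qquad\tau^{2/r}\ge\frac1e,\qquad6\sqrt r\,\tau\le1.$$

Proposition 5 therefore applies. The claim follows from $12\sqrt3<21$ and $24e^2<180$.

For the second claim, put $m=e^t$ and $N=\lceil m^3e^{T(m)}\rceil$. Apply Theorem 2 to $\mu$ and a pair whose margin risk is within $\epsilon$ of $R_K^*(\mu)$. With probability at least $1-1/m$, the minimum of $L_\mu$ over the $\ell_1$ ball of radius $B=2m^{1/4}$ is at most $R_K^*(\mu)+2\epsilon$.

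By Proposition 1, each of the $NQ$ coordinates of a subgradient of $L_\mu$ is the mean of a function with values in $[-1,1]$. It can thus be estimated with one query. Run $n_0$ rounds of exponential weights on the $2NQ$ vertices of the ball, using these estimates clipped to $[-1,1]$ (see [Feldman *et al.*, 2017]). By the usual regret bound and convexity, the average iterate is within

$$B\sqrt{2\ln(2NQ)/n_0}+2B/m$$

of the minimum. For $n_0=\lceil2m\ln(2NQ)\rceil$, this is at most $6m^{-1/4}\le\epsilon$. The number of queries is $NQn_0$. ∎

At the accuracy of the first claim, $\lambda=O(\ln K)$. For fixed $Q$ and $8\lambda\le t\le\sqrt K/24$, the logarithm of the query complexity is therefore $K/t$, up to a factor $O(\ln^6K)$. This is the precise form of (1).

Proposition 5 also has a consequence at fixed accuracy. With $r$ fixed and tolerance $K^{-c}$, where $r>2c$, it requires $\exp(\Omega(K^{1-2c/r}))$ queries. Taking $r>4c$ shows that no statistical query algorithm combines time $\exp(\tilde O(\sqrt K))$ with an inverse tolerance polynomial in $K$ and $1/\epsilon$.

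## 6 Conclusions and future work

We have shown that the margin risk sought by the SRM principle can be matched, with no multiplicative loss, by minimizing one convex guaranteed risk. With $m$ examples and $N\ge m^4$ features, the resulting machine competes with all M-SVMs of capacity up to $\ln m\cdot\ln N$, within logarithmic factors and as long as the last term of (8) is small. The number of categories only enters the cost polynomially.

The result has three limitations. The machine is not an M-SVM for the original kernel, which appears unavoidable in view of [Diakonikolas *et al.*, 2019]. The constants and the factor $\lambda^6$ have not been optimized, and we make no claim of practical efficiency. Finally, optimality is proved only for statistical query algorithms, and along the whole curve only for accuracies of order $1/\sqrt t$. Whether a fixed accuracy permits an exponent smaller than $\sqrt K$ remains open.

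## References

[Ambainis, 2010] A. Ambainis. Quantum search with variable times. *Theory of Computing Systems*, 47:786–807, 2010.

[Barron, 1993] A.R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3):930–945, 1993.

[Ben-David and Simon, 2000] S. Ben-David and H.U. Simon. Efficient learning of linear perceptrons. In *NIPS*, 2000.

[Ben-David *et al.*, 2012] S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

[Birnbaum and Shalev-Shwartz, 2012] A. Birnbaum and S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. In *NIPS*, 2012.

[Daniely, 2016] A. Daniely. Complexity theoretic limitations on learning halfspaces. In *STOC*, 2016.

[Daniely *et al.*, 2014] A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *COLT*, 2014.

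[Diakonikolas *et al.*, 2019] I. Diakonikolas, D.M. Kane, and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. In *NeurIPS*, 2019.

[Diakonikolas *et al.*, 2025] I. Diakonikolas, D.M. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. In *COLT*, 2025.

[Diakonikolas *et al.*, 2026] I. Diakonikolas, G. Iakovidis, and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.

[Feldman *et al.*, 2015] V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. In *STOC*, 2015.

[Feldman *et al.*, 2017] V. Feldman, C. Guzmán, and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. In *SODA*, 2017.

[Guermeur *et al.*, 2005] Y. Guermeur, M. Maumy, and F. Sur. Model selection for multi-class SVMs. In *ASMDA*, 2005.

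[Kalai *et al.*, 2008] A.T. Kalai, A.R. Klivans, Y. Mansour, and R.A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6):1777–1805, 2008.

[Kearns, 1998] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

[Langford and Shawe-Taylor, 2002] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *NIPS*, 2002.

[Larsen and Schalburg, 2025] K.G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

[Mohri *et al.*, 2018] M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

[Nisan and Szegedy, 1994] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

[O'Donnell, 2014] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

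[Raghavendra *et al.*, 2017] P. Raghavendra, S. Rao, and T. Schramm. Strongly refuting random CSPs below the spectral threshold. In *STOC*, 2017.

[Rahimi and Recht, 2007] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[Shalev-Shwartz *et al.*, 2011] S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40(6):1623–1646, 2011.

[Shalev-Shwartz *et al.*, 2012] S. Shalev-Shwartz, O. Shamir, and E. Tromer. Using more data to speed-up training time. In *AISTATS*, 2012.

[Wang and Shen, 2007] L. Wang and X. Shen. On $L_1$-norm multiclass support vector machines: methodology and theory. *Journal of the American Statistical Association*, 102:583–594, 2007.
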